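\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\x{{\mathbf x}}
\def\z{{\mathbf z}}
\def\ba{{\mathbf a}}
\def\bc{{\mathbf c}}
\def\w{{\boldsymbol\omega}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cS{{\mathcal S}}

\begin{document}
\title{\bf Computational Bounds for\\ Sparse Random Feature Expansions:\\ Overlap Replaces Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse random feature expansions approximate a sum of $K$ functions, each of $q$ unknown variables out of $d$, by placing features on all $\binom dq$ subsets of the variables. We determine when this enumeration can be avoided. For Gaussian data of any variance and terms of bounded $\rho$-norm, the answer is governed by the overlap $\Delta$, the largest number of terms that share a variable. At fixed accuracy, $O(K^2\log d)$ samples and $O(K^2d^{2+5\log_2\Delta}\log d)$ operations suffice to select $O(d)$ features on which basis pursuit generalizes. The order $q$ enters only the constants, and no heredity or genericity condition is imposed. For statistical query algorithms, we show that an exponent of order $\min\{q,\log\Delta\}$ is necessary, and that avoiding enumeration forces the quadratic dependence on $K$. The functions that force the large exponent must be tuned to the variance of the data: for each function and most scales of the data, the exponent drops to $2$, with constants quasi-polynomial in the accuracy. This last result also covers uniform data.
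\end{abstract}

\section{Introduction}

Many functions in scientific computing have a large number of inputs but are sums of terms that each involve only a few. Which variables interact is usually unknown, and has to be inferred from the same scarce samples that are used for the fit.

The sparse random feature expansion (SRFE) of Hashemi, Schaeffer, Shi, Topcu, Tran and Ward \cite{HSSTTW} handles this by exhaustion. To approximate a function of order $q$, it draws random Fourier features \cite{RR} on each of the $\binom dq$ possible supports and lets basis pursuit choose among them. Sparsity reduces the number of samples, but the running time is at least of order $d^q$. Later methods prune or reweight this dictionary \cite{SHRIMP,HARFE,PW}. No dictionary fixed in advance can be much smaller. Indeed, if $h$ has mean zero, the products $\prod_{i\in S}h(x_i)$ with $|S|=q$ are orthogonal. By Bessel's inequality, a space that approximates each of them within half its norm has dimension at least $\frac34\binom dq$.

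The known ways around enumeration change the problem. One can assume that interactions are revealed by lower order effects \cite{LH,ABM,ZDDF}, choose the sample points \cite{DPW}, shift the input distribution at random \cite{KST,CMM}, or restrict to polynomials of bounded degree \cite{APVZ}. Smoothness alone does not help. If $\Phi$ is the distribution function of the inputs, then $\cos(2\pi\sum_{i\in S}\Phi(x_i))$ is independent of any $q-1$ of its variables, just like a parity. The question is therefore whether the setting of \cite{HSSTTW}, with i.i.d.\ Gaussian samples and arbitrary terms of bounded $\rho$-norm, requires time $d^{\Omega(q)}$.

\subsection{Contribution}

We answer this question. The exponent of $d$ depends on the overlap $\Delta$ of the supports, which equals $1$ in the definition of \cite{HSSTTW}.

\begin{enumerate}
\item For every variance and every function in the class, the interactions can be found with exponent $2+5\log_2\Delta$, whatever the order (Theorem~\ref{thm:all}). Basis pursuit then needs only $O(d)$ features.
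\item For statistical query algorithms, the exponent must be at least of order $\min\{q,\log\Delta\}$, and the quadratic dependence on $K$ cannot be improved without enumeration (Theorem~\ref{thm:lower}).
\item For each function, the exponent is $2$ outside a small set of scales of the data, for any fixed overlap (Theorem~\ref{thm:most}).
\end{enumerate}

The first result rests on a feature of bounded $\rho$-norm terms: they vanish at infinity. Keeping only the samples in which $x_i$ is large switches off the terms that contain $x_i$. We show that $O(\log\Delta)$ switches undo any cancellation between overlapping terms. The lower bound uses a band-limited analogue of parity, built from products in $SU(2)$.

The closest earlier work is by Andoni, Panigrahy, Valiant and Zhang \cite{APVZ}, who learn sparse polynomials in polynomial time by correlating $y^2$ with orthogonal polynomials. Lemma~\ref{lem:poly} adapts their leading coefficient argument. That argument needs a top degree, and Theorem~\ref{thm:lower} shows that its conclusion fails for band-limited functions. Squared responses are also used to screen pairwise interactions in \cite{FKLL}. Joshi, Misiakiewicz and Srebro \cite{JMS} express the query complexity of a fixed function of boundedly many variables through a leap exponent; see \cite{DLB} for multi-index models. Our bounds are uniform over a nonparametric class and allow all $d$ variables to be relevant.

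The idea that a generic input distribution destroys cancellations goes back to \cite{MOS,KST}, and \cite{CMM} quantifies it through small values of analytic functions. In those works a bias creates first order effects. In Theorem~\ref{thm:most} only the scale varies, and a product of odd functions acquires no lower order effects under symmetric data. The lower bounds use the correlation method of \cite{FGRVX} with moment matching as in \cite{DKS}.

\section{Approximation via SRFE on Selected Supports}

\textbf{Notation.} We write $[d]=\{1,\dots,d\}$, and $\x_S$ for the restriction of $\x$ to $S\subset[d]$. Throughout, $d,q\ge2$ and $\epsilon,\delta\in(0,\frac12)$. The samples are i.i.d.\ copies of $(\x,y)$, where
\[
\x=\gamma\z,\qquad y=f(\x)+\nu W.
\]
The coordinates of $\z$ are i.i.d.\ with law $\lambda$, and $W$ is an independent standard normal variable. The law $\lambda$, the scale $\gamma>0$ and the noise level $\nu\in[0,1]$ are known. The norm $\|u\|$ of a function is its $L^2$ norm under the law of the inputs. Its ANOVA components
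\[
u_T=\sum_{V\subset T}(-1)^{|T\setminus V|}\,\E[u\mid\x_V],\qquad T\subset[d],
\]
are orthogonal projections of $u$. They are mutually orthogonal and sum to $u$.

A set is \emph{connected} in a graph $G$ on $[d]$ if it induces a connected subgraph; singletons are connected. Let $\cS(G)$ consist of all subsets of connected sets of size at most $q$. Algorithm~\ref{alg:fit} is the method of \cite{HSSTTW}, restricted to these supports.

\begin{algorithm}[H]
\caption{SRFE on a Graph}\label{alg:fit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $G$, order $q$, features per support $n$, accuracy $\epsilon$.
\STATE For each nonempty $V\in\cS(G)$, draw $n$ weights supported on $V$ with independent $\mathcal N(0,\sigma^2)$ entries. Add the zero weight, and call the list $\w_1,\dots,\w_N$.
\STATE On $m$ fresh samples, form $\mathbf A=(e^{i\langle\x_k,\w_j\rangle})_{k,j}$ and solve
\[
\bc^\sharp=\arg\min\|\bc\|_1\quad\text{s.t.}\quad\|\mathbf A\bc-\mathbf y\|_2^2\le m(\nu^2+5\epsilon^2).
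\]
\STATE \textbf{Output:} $f^\sharp(\x)=\sum_jc_j^\sharp e^{i\langle\x,\w_j\rangle}$.
\end{algorithmic}
\end{algorithm}

\section{Low Order Functions and Their Overlap}

Let $\rho$ be the density of $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ in the relevant dimension. As in \cite{RR,HSSTTW}, the $\rho$-norm of $g(\x)=\int\alpha(\w)e^{i\langle\x,\w\rangle}d\w$ is $\|g\|_\rho=\sup|\alpha/\rho|$. If it is finite, then $|g|\le\|g\|_\rho$, and $g$ vanishes at infinity by the Riemann--Lebesgue lemma.

\begin{definition}[\textbf{Order $q$ and Overlap $\Delta$}]
The class $\cA(q,\Delta,K)$ consists of the sums $f(\x)=\sum_jg_j(\x_{S_j})$ of at most $K$ terms such that the supports $S_j$ are distinct, $1\le|S_j|\le q$, each coordinate lies in at most $\Delta$ supports, and $w_j:=\|g_j\|_\rho$ satisfies $\sum_jw_j^2\le1$.
\end{definition}

The class of \cite{HSSTTW} has $\Delta=1$ and is measured by $\sum_jw_j$. Its unit ball is contained in ours, which also contains sums of $K$ terms of size $K^{-1/2}$.

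A pair of coordinates is \emph{near} if it is contained in $S_j\cup S_{j'}$ for two intersecting, possibly equal, supports. Otherwise it is \emph{far}. Each coordinate lies in at most $(q\Delta)^2$ near pairs. We give two algorithms that build $G$ from near pairs.

The first compares means and variances on orthants. Let $\ell=\lfloor5\log_2\Delta\rfloor$, and for an integer $L\ge1$ let $\mathcal G_L=\{-\infty\}\cup(2^{-L}\mathbb Z\cap[-L,L])$. For $\ba\in\mathcal G_L^d$ put
\[
\mathsf M(\ba)=\E[y\mid\x\ge\ba],\qquad\mathsf V(\ba)=\Var(y\mid\x\ge\ba),
\]
where the inequalities are coordinatewise.

\begin{definition}[\textbf{Orthant Tests}]
A test of level $L$ for the pair $\{i,k\}$, anchored at a set $A\ni i$, consists of two values $a_i',a_k'\in\mathcal G_L$ and a vector $\ba\in\mathcal G_L^d$ with at most $\ell$ finite entries outside $A\cup\{k\}$. Displaying only the entries $i$ and $k$, its value is
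\[
\max_{\Psi\in\{\mathsf M,\mathsf V\}}\big|\Psi(a_i,a_k)-\Psi(a_i',a_k)-\Psi(a_i,a_k')+\Psi(a_i',a_k')\big|.
\]
Its empirical value uses the sample means and variances on these four orthants.
\end{definition}

\begin{algorithm}[H]
\caption{Selection by Orthant Tests}\label{alg:orthant}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples, level $L$, threshold $\tau$. Start from the empty graph $G$.
\STATE Repeat $q$ times: add every pair that has a test of level $L$ and empirical value above $\tau$, anchored at a currently connected set of size at most $q$.
\STATE \textbf{Output:} $G$.
\end{algorithmic}
\end{algorithm}

The second algorithm does not use the tails of the data. Let $\psi_0=1,\psi_1,\dots$ be the Walsh functions composed with the distribution function of $\lambda$. They take the values $\pm1$. For $M$ a power of two, the first $M$ form an orthonormal basis of the functions that are constant on $M$ consecutive intervals, or \emph{cells}, of equal probability. Write $\psi_\alpha=\prod_i\psi_{\alpha_i}(z_i)$.

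\begin{algorithm}[H]
\caption{Selection by Squared Residuals}\label{alg:residual}
\begin{algorithmic}[1]
\STATE \textbf{Input:} resolution $M$, thresholds $\zeta,\tau$, rounds $J$. Start from the empty graph.
\STATE For $\alpha\in\{0,\dots,M-1\}^d$, let $\hat c_\alpha$ be the mean of $y\psi_\alpha$ on a first batch, set to zero if its modulus is at most $\zeta$. Compute it only when needed.
\STATE Repeat $J$ times: form $\hat f=\sum\hat c_\alpha\psi_\alpha$ over the $\alpha$ whose support is empty, or connected and of size at most $q$. On a fresh batch, add $\{i,k\}$ if the mean of $|y-\hat f|^2\psi_a(z_i)\psi_b(z_k)$ exceeds $2\tau$ in modulus for some $1\le a,b<M$.
\STATE \textbf{Output:} the resulting graph $G$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The parameters of the algorithms never depend on $f$. We count arithmetic operations, including evaluations of the distribution function of $\lambda$. The final basis pursuit problem is a convex program of size $m\times N$.

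\subsection{Generalization Error and Running Time}

\begin{theorem}[\textbf{Generalization Bound at Every Scale}]\label{thm:all}
Let $\lambda$ be the standard normal law and let $\gamma,\sigma>0$ be arbitrary. There is a constant $C=C(q,\Delta,\epsilon,\delta,\gamma\sigma)$ such that, for all $d$ and $K$, Algorithm~\ref{alg:orthant} followed by Algorithm~\ref{alg:fit} can be run so that the following hold with probability at least $1-3\delta$, for every $f\in\cA(q,\Delta,K)$.
\begin{enumerate}
\item Number of measurements: at most $CK^2\log d$.
\item Number of features: $N\le Cd$.
\item Cost of selection: at most $CK^2d^{2+5\log_2\Delta}\log d$ operations.
\item Error: $\|f-f^\sharp\|\le3\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the class of \cite{HSSTTW}, selection is quadratic in $d$, up to the logarithm, at every order and with no relation between $\gamma$ and $\sigma$. The constant $C$ comes from compactness and involves rare events, so it is not explicit and may be very large. Adversarial noise, which \cite{HSSTTW} also allows, is not covered.
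\end{remark}

A \emph{statistical query} algorithm \cite{Kearns} adaptively chooses functions of $(\x,y)$ with values in $[-1,1]$ and receives their expectations up to an adversarial error $\tau$. Tolerance $\tau$ is the accuracy provided by about $\tau^{-2}$ samples.

\begin{theorem}[\textbf{Lower Bounds at Every Scale}]\label{thm:lower}
Let $\lambda$ be the standard normal law, $\nu=1$ and $\gamma,\sigma>0$. There are $\epsilon_0,c>0$, depending only on $q,\Delta,\gamma\sigma$, with the following property. Suppose that an algorithm makes $Q\ge1$ queries of tolerance $\tau$ and attains error $\epsilon_0$ with probability at least $\frac12$ for every $f\in\cA(q,\Delta,K)$.
\begin{enumerate}
\item If $q^2\le K\le d^{1/3}/q$, then $\tau<q^2/K$ or $Q\ge d^{(q-2)/3}$.
\item If $\Delta\ge2$, $p=\min\{q,1+\lfloor\log_2\Delta\rfloor\}$, $d\ge p^9$ and $K\ge2^pd^{1/3}$, then $Q/\tau^2\ge c\,d^{p/3}$.
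\end{enumerate}
\end{theorem}

\begin{remark}
Our algorithms use the data only through averages, which are needed to accuracy $1/\mathrm{poly}(K)$. After truncating $y$, they can be run with statistical queries of such a tolerance. Full enumeration costs $d^{O(q)}$, and $f$ has at most $\Delta d$ terms. So in this model the optimal exponent of $d$ is $\min\{q,\log2\Delta\}$, up to absolute constant factors.
\end{remark}

The functions in the second lower bound depend on $\gamma$. The next theorem shows that they have to.

\begin{theorem}[\textbf{Generalization Bound at Most Scales}]\label{thm:most}
Let $\lambda$ have density at most $1$ and satisfy $\E e^{tz}\le e^{t^2/2}$ for all real $t$. Let $\Gamma\ge1$ and
\[
F=\exp\Big(\big(q\Delta\log\tfrac1{\epsilon\delta}\big)^{C}\Big),
\]
where $C$ depends only on $\Gamma$. For every $f\in\cA(q,\Delta,K)$ there is a set $\mathcal E_f\subset(0,\Gamma]$ of measure at most $\delta$ such that the following holds when $\gamma\sigma\in(0,\Gamma]\setminus\mathcal E_f$. With probability at least $1-3\delta$, Algorithm~\ref{alg:residual} followed by Algorithm~\ref{alg:fit} uses at most $FK^2\log d$ samples, selects $N\le Fd$ features in at most $FK^2d^2\log d$ operations, and attains $\|f-f^\sharp\|\le3\epsilon$.
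\end{theorem}

\begin{remark}
The standard normal law and the uniform law on $[-1,1]$ are both allowed. The functions in the first part of Theorem~\ref{thm:lower} do not depend on $\gamma$, so a generic scale does not remove the factor $K^2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:all}}

There are two sources of error: the interactions that $G$ misses, and the fit on those that it keeps. The first is measured by
\[
\mathrm{miss}(G)^2=\sum_{T\notin\cS(G)}\|f_T\|^2 .
\]
The theorem follows from the next two lemmata and a union bound. Both are proved in Appendix~\ref{app:proofs}.

\subsubsection{Bounding the selection error}

\begin{lemma}[\textbf{Selection}]\label{lem:select}
In the setting of Theorem~\ref{thm:all}, there are $L$ and $\tau$ such that, given $CK^2\log d$ samples, the following holds with probability at least $1-\delta$. Algorithm~\ref{alg:orthant} accepts only near pairs, uses at most $CK^2d^{2+\ell}\log d$ operations, and returns $G$ with $\mathrm{miss}(G)\le\epsilon$.
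\end{lemma}

The proof is an induction on the size of a support $U$. Once the smaller supports are connected, some test across two components of $U$ is nonzero if all variables outside $U$ are switched off. As a function of the switches, this test is a polynomial with little overlap between its monomials. It is therefore already nonzero at a point where only $\ell$ variables are off.

\subsubsection{Bounding the fitting error}

Call a positive number \emph{moderate} if it lies between $1/F$ and $F$ for some $F$ of the form in Theorem~\ref{thm:most}.

\begin{lemma}[\textbf{Fit}]\label{lem:fit}
Suppose that $G$ consists of near pairs and $\mathrm{miss}(G)\le\epsilon$. Let $n=\lceil8^q\Delta/(\delta\epsilon^2)\rceil$. There is a moderate $F$ such that $N\le Fd$ and, if $m\ge FK^2\log d$, Algorithm~\ref{alg:fit} attains $\|f-f^\sharp\|\le3\epsilon$ with probability at least $1-2\delta$.
\end{lemma}

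\section{Conclusion}

For Gaussian data, the exponent in the cost of a sparse random feature expansion is set by the logarithm of the overlap, until that exceeds the order. At most scales of the data it is an absolute constant. These are complexity results, and we make no claim about practical performance. Open problems include an effective constant in Theorem~\ref{thm:all}, the sharp factor in front of $\log\Delta$, and dependent inputs.

\appendix
\bigskip
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Useful Tools and Definitions}

We use two concentration inequalities \cite{BLM}, applied to real and imaginary parts.
\begin{itemize}
\item \emph{McDiarmid.} If a function $u$ of independent variables changes by at most $c_i$ with the $i$th variable, then $\E e^{t(u-\E u)}\le\exp(t^2\sum_ic_i^2/8)$.
\item \emph{Bernstein.} The mean of $n\ge\log(2/\delta)$ i.i.d.\ variables of subexponential norm $b$ is within $Cb\sqrt{\log(2/\delta)/n}$ of its expectation with probability at least $1-\delta$. This applies to products of two subgaussian variables.
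\end{itemize}
For $f\in\cA(q,\Delta,K)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:diff}
\sum_ic_i^2\le\sum_i\Big(2\sum_{j:\,i\in S_j}w_j\Big)^2\le4q\Delta .
\end{equation}
We also use \emph{P\'olya's inequality} \cite{AZ}: a monic complex polynomial of degree $n\ge1$ has modulus at most $\kappa^n$ on a set of real points of measure at most $4\kappa$. The next lemma is a standard Cartan-type estimate.

\begin{lemma}[\textbf{Small Values of Analytic Functions}]\label{lem:small}
Let $u$ be holomorphic with $|u|\le1$ on $|\mathrm{Im}\,s|<\frac12$. Let $\beta,\kappa\in(0,\frac12]$ and suppose that $\max_{[0,\Gamma]}|u|\ge\beta$. Then $|u|\ge\kappa^{C\log(1/\beta)}$ on $[0,\Gamma]$ outside a set of measure $\kappa$, where $C=C(\Gamma)$.
\end{lemma}
\begin{proof}
The map $s\mapsto\tanh(\pi s/2)$ sends the strip to the unit disc and $[0,\Gamma]$ to some $[0,r]$. Write $u=u_0u_1$, where $u_1$ is the Blaschke product of the $n$ zeros of modulus at most $r'=(1+r)/2$. Then $|u_0|\le1$. On $[0,r]$ each factor of $u_1$ is bounded by a constant less than $1$, so $n\le C\log(1/\beta)$.

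The function $-\log|u_0|$ is nonnegative and harmonic in the disc of radius $r'$. By Harnack's inequality, $|u_0|\ge\beta^C$ on $[0,r]$. Finally, $|u_1|$ is at least $2^{-n}$ times the modulus of a monic polynomial. By P\'olya's inequality, $|u_1|\ge(\kappa/C)^n$ outside a set whose preimage has measure at most $\kappa$.
\end{proof}

Let $E_M$ denote averaging over the $M$ cells, in every coordinate.

\begin{lemma}[\textbf{Univariate Estimates}]\label{lem:uni}
Let $\lambda$ be as in Theorem~\ref{thm:most}, and let $p_0,p_1,\dots$ be its orthonormal polynomials with positive leading coefficients.
\begin{enumerate}
\item If $z'$ is obtained by resampling $z\sim\lambda$ within its cell, then $\|z-z'\|_{L^4}\le CM^{-1/8}$.
\item Let $n\ge1$, and let $h$ be a polynomial of degree at most $n$ whose largest coefficient has modulus $1$. Then $\|h\|\ge C^{-n}$, $\max_{[0,1]}|h|\ge C^{-n}$ and $\|h-E_Mh\|\le(Cn)^nM^{-1/8}$.
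\item Let $D\ge2$ and $H=(CD)^{CD}$. Then $|\E p_ap_bp_c|\le H$ for $a,b,c\le2D$, and $\E p_a^2p_{2a}\ge1/H$ for $a\le D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clip both variables to $[-t,t]$, with $t=M^{1/8}$. This moves $z$ by at most $z^2/t$. The clipped cells have total length at most $2t$, so the clipped difference has fourth moment at most $(2t)^4/M$. This proves the first claim.

Write $h(t)=c\prod_{|r|\le4}(t-r)\prod_{|r|>4}(1-t/r)$, where $r$ runs over the roots. Then $|c|\ge5^{-n}$. By P\'olya's inequality, $|h|\ge160^{-n}$ on $[-2,2]$ outside a set of measure $\frac14$. Since $\lambda([-2,2])\ge\frac34$, both lower bounds follow. The bound on $h-E_Mh$ follows from $\|h-E_Mh\|\le\|h(z)-h(z')\|$, the first claim and $\|z^n\|_{L^4}\le(Cn)^{n/2}$.

By the second claim, the coefficients of $p_a$ are at most $C^a$. Its leading coefficient $k_a$ is at least $1/\|z^a\|$, and $\E p_a^2p_{2a}=k_a^2/k_{2a}$. With the moment bounds, this gives the third claim.
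\end{proof}

\section{Important Lemmata}

For $\xi\in\{0,1\}^V$ write $\xi^A=\prod_{l\in A}\xi_l$. The last step of the next proof is the halving argument from sparse interpolation \cite{RB}. The earlier steps remove the dependence on the total number of monomials, and hence on $q$.

\begin{lemma}[\textbf{Few Switches Suffice}]\label{lem:switch}
Let $p=\sum_{b=1}^n\xi^{A_b}p_b$, where $n\le\Delta$ and each variable occurs in at most $\Delta$ monomials of each $p_b$. If $p$ is not identically zero on $\{0,1\}^V$, then it is nonzero at a point with at most $1+4\log_2\Delta$ zero coordinates.
\end{lemma}
\begin{proof}
Identify polynomials with their multilinear reductions. Let $o(p)$ be the least number of zero coordinates of a point where $p\ne0$. For a variable $l$, write $p=p^0+\xi_lp^1$. If $p^t\not\equiv0$, then $o(p)\le o(p^t)+1$. If moreover $p^{1-t}\equiv0$, then $o(p)=o(p^t)$.

Consider expressions made of groups $\xi^{A_b}p_b$ as above and some extra monomials, initially none. We may assume that $p_b$ has no variable in $A_b$. Suppose that some $l$ lies in some but not all of the $A_b$. Then $p^0$ keeps the groups with $l\notin A_b$. The polynomial $p^1$ keeps the other groups, with $l$ deleted, and gains at most $\Delta^2$ extra monomials. If one of $p^0,p^1$ vanishes, pass to the other at no cost. Otherwise pass to one with at most half of the groups, at cost $1$.

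After at most $\Delta-1$ steps, of total cost at most $\log_2\Delta$, all remaining $A_b$ equal one set $A$. If the current polynomial depends on some $l\notin A$, pass to its part $p^1$, at cost $1$. Otherwise set all variables outside $A$ to zero. Either way we reach a nonzero polynomial with at most $\Delta^3$ monomials.

While there are two or more monomials, some variable occurs in some but not all of them, and we halve their number at cost $1$. A single monomial has $o=0$. This stage costs at most $3\log_2\Delta$.
\end{proof}

\begin{lemma}[\textbf{Exact Tests Connect Every Support}]\label{lem:exact}
Let the data be Gaussian. Let $f$ be a finite sum of terms of finite $\rho$-norm, with distinct supports and overlap at most $\Delta$, and let $U$ be the support of a nonzero term. Given $L$ and $\theta>0$, let $G_0$ be the empty graph on $U$. Obtain $G_{n+1}$ by adding to $G_n$ every pair in $U$ with a test of level $L$ and value above $\theta$, anchored at a set connected in $G_n$. Then $U$ is connected in $G_{|U|}$ for some $L$ and $\theta$.
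\end{lemma}
\begin{proof}
The graphs increase with $L$ and $1/\theta$, so we may choose these to make $G_1,\dots,G_{|U|}$ maximal. Then for $n<|U|$, a test of any level and positive value, anchored at a set connected in $G_n$, puts its pair in $G_{n+1}$.

Discard the zero terms. We show by induction that every support of size at most $n$ inside $U$ is connected in $G_n$. The case $n=1$ is trivial. Let $S_j\subset U$ have size $n+1$, and consider the components of $G_n$ restricted to $S_j$. Each support strictly inside $S_j$ lies in one component.

For $\xi\in\{0,1\}^{[d]\setminus S_j}$, we use the thresholds $a_l=-\infty$ if $\xi_l=1$ and $a_l=L'$ if $\xi_l=0$, and let $L'\to\infty$. A term containing a variable with threshold $L'$ tends to zero uniformly on the orthant. The joint law of the other terms does not depend on $L'$.

\emph{Case 1: $\Cov(g_j,g_b)\ne0$ for some $S_b\subsetneq S_j$.} Then $\E[g_j\mid\x_{S_b}]\not\equiv0$, so $\E[g_j\mid\x_{S_b}\ge\ba_{S_b}]\ne0$ for some dyadic vector $\ba_{S_b}$. Give the other coordinates of $S_j$ the threshold $-\infty$. Fix $i\in S_b$, let $k\in S_j$ lie in another component, and take $a_i'=a_k'=L'$. The mixed difference of $\mathsf M$ tends to
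\[
p(\xi)=\sum_{c:\ i,k\in S_c}\E[g_c\mid\x_{S_b}\ge\ba_{S_b}]\ \xi^{S_c\setminus S_j}.
\]
Only $c=j$ contributes at $\xi=0$, so $p\not\equiv0$. The anchor is $S_b$.

\emph{Case 2: all these covariances vanish.} Let $i,k\in S_j$ lie in different components. Take $\ba_{S_j}=-\infty$ and $a_i'=a_k'=L'$, with anchor $\{i\}$. The mixed difference of $\mathsf V$ tends to
\[
p(\xi)=\sum_{b,c:\ i,k\in S_b\cup S_c}\Cov(g_b,g_c)\ \xi^{(S_b\cup S_c)\setminus S_j}.
\]
At $\xi=0$ only supports inside $S_j$ remain. Two strictly smaller supports are either disjoint, with zero covariance, or lie in one component, so they do not contribute. By the assumption of this case, $p(0)=\Var(g_j)$. This is positive, since $g_j$ is nonzero and vanishes at infinity.

In both cases, group the summands by a support that contains $i$. This puts $p$ in the form of Lemma~\ref{lem:switch}. For $\Delta\ge2$, it follows that $p(\xi)\ne0$ at a point with at most $\ell$ zeros. For $\Delta=1$ this also holds, because $p$ is constant. So for large $L'$ we have a test of positive value, and $\{i,k\}\in G_{n+1}$. Since $k$ was arbitrary outside the component of $i$, the set $S_j$ is connected in $G_{n+1}$.
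\end{proof}

We turn to squared residuals. Let $\cC$ be the family of nonempty subsets of the supports. For a pair $e=\{i,k\}$, let $\cC_e$ be the family of nonempty subsets of the supports that meet $e$. Put $n_0=2(q\Delta)^3$. Each $T$ lies in $\cC_e$ for at most $n_0$ ordered near pairs, and there are at most $Kn_0$ near pairs.

Suppose that $u$ has ANOVA components only in $\cC\cup\{\varnothing\}$, and put $u^e=u_\varnothing+\sum_{T\in\cC_e}u_T$. For centered functions $\chi,\chi'$,
\begin{equation}\label{eq:pairs}
\E[u_T\overline{u_{T'}}\,\chi(z_i)\chi'(z_k)]=0\quad\text{unless}\quad T\triangle T'\subset e\subset T\cup T'.
\end{equation}
Under this condition, either $T$ meets $e$, or $T\cup e\subset T'$. So $T\in\cC_e\cup\{\varnothing\}$, and likewise for $T'$. Hence
\begin{equation}\label{eq:local}
\E[|u|^2\chi(z_i)\chi'(z_k)]=\E[|u^e|^2\chi(z_i)\chi'(z_k)].
\end{equation}
For a resolution $M_0$, define $t_e(u)=\max_{1\le a,b<M_0}|\E[|u|^2\psi_a(z_i)\psi_b(z_k)]|$. Sums over $e$ will run over near pairs. For centered $u,v$ of the above kind, \eqref{eq:local} and Cauchy--Schwarz give
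\begin{equation}\label{eq:lip}
\sum_e|t_e(u)-t_e(v)|\le n_0\|u-v\|\,(\|u\|+\|v\|).
\end{equation}

\begin{lemma}[\textbf{Polynomial Residuals Are Visible}]\label{lem:poly}
Let $\lambda$ be as in Theorem~\ref{thm:most} and $D\ge2$. There are $M_0\le(CD)^{CD}$ and $c_1\in(0,1)$, with $\log(1/c_1)\le CD^2(D\log D+\log n_0)$, such that the following holds for every graph $G$. If $P$ is a polynomial of degree at most $D$ whose nonzero ANOVA components lie on disconnected sets in $\cC$, then $\sum_{e\notin G}t_e(P)\ge c_1\|P\|^2$.
\end{lemma}
\begin{proof}
Assume $P\ne0$. For each ordered near pair $e=(i,k)$ not in $G$, expand $P^e=\sum_{a,b=0}^Dv^e_{ab}\,p_a(z_i)p_b(z_k)$, with coefficients depending on the other variables. Let $\Lambda(a,b)=\sum_e\|v^e_{ab}\|^2$, summed over these pairs. This is symmetric in $a$ and $b$.

Consider a product of orthonormal polynomials that appears in $P$. Each variable in its support has a nonadjacent partner in that support, and the product is counted in at most $n_0$ pairs. Therefore
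\[
\sum_{a,b\ge1}\Lambda(a,b)\ge\|P\|^2\ge\frac{\Lambda(0,0)}{n_0},\qquad
\sum_{b\ge1}\Lambda(a,b)\ge\frac{\Lambda(a,0)}{n_0}\quad(a\ge1).
\]
Let $A=4n_0(D+1)^8H^8$, with $H$ from Lemma~\ref{lem:uni}, and let $u=(a,b)$ maximize $\Lambda(u)A^{|u|^2}$, where $|u|^2=a^2+b^2$. The displayed inequalities force $a,b\ge1$ and $\Lambda(u)\ge A^{-2D^2}\|P\|^2$.

Expand $\sum_e\E[|P^e|^2p_{2a}(z_i)p_{2b}(z_k)]$ as a sum over two indices $u',u''$. A term vanishes unless $u'+u''\ge2u$ coordinatewise. The term $u'=u''=u$ is at least $\Lambda(u)/H^2$. For every other nonzero term, strict convexity and integrality give $|u'|^2+|u''|^2\ge2|u|^2+1$. Its modulus is thus at most $H^2\sqrt{\Lambda(u')\Lambda(u'')}\le H^2A^{-1/2}\Lambda(u)$. There are at most $(D+1)^4$ terms, so the whole sum is at least $\Lambda(u)/(2H^2)$.

By \eqref{eq:local}, the summand for $e$ is at most the norm of the ANOVA component $(|P|^2)_e$, which is a polynomial of degree at most $2D$. By Lemma~\ref{lem:uni}, choose $M_0$ so that $\|E_{M_0}h\|^2\ge\frac34\|h\|^2$ for univariate polynomials of that degree. Tensorizing gives $\|(|P|^2)_e\|\le\frac43\|E_{M_0}(|P|^2)_e\|\le2M_0t_e(P)$. So $c_1=A^{-2D^2}/(8M_0H^2)$ works.
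\end{proof}

The last lemma supplies the hard functions. Its first step uses the $SU(2)$ version of the nonlinear Fourier transform \cite{TT}. Let $\mathcal B$ consist of the functions $\int\alpha(\omega)e^{i\omega x}d\omega$ with $\alpha$ bounded and compactly supported. They have finite $\rho$-norm for every $\sigma$, and $\mathcal B$ is closed under products and conjugation.

\begin{lemma}[\textbf{Band-Limited Unitary Designs}]\label{lem:design}
Let $x\sim\mathcal N(0,\gamma^2)$ and $t\ge1$. There is $U:\R\to SU(2)$ such that $U-I$ has entries in $\mathcal B$, and every polynomial of degree at most $t$ in the entries of $U(x)$ and their conjugates has the same mean as under Haar measure.
\end{lemma}
\begin{proof}
Let $\mathsf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $h\in\mathcal B$ be real, with density $\alpha$ supported in $[-T,T]$. Solve
\[
Y'(\omega)=\frac1n\,Y(\omega)\begin{pmatrix}0&\alpha(\omega)e^{i\omega x}\\-\overline{\alpha(\omega)}e^{-i\omega x}&0\end{pmatrix},\qquad Y(-T)=I.
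\]
Then $Y(T)\in SU(2)$. The $k$th term of its Picard series is an integral over $\omega_1<\dots<\omega_k$, with frequencies $\pm(\omega_1-\omega_2+\cdots)\in[-2T,2T]$. Its spectral density is at most $\|\alpha\|_\infty\|\alpha\|_1^{k-1}/(k-1)!$. So $Y(T)-I$ has entries in $\mathcal B$. Also $Y(T)=I+h(x)\mathsf J/n+O(n^{-2})$. Hence $Y(T)^n\to e^{h(x)\mathsf J}$, uniformly in $x$ and for bounded $\|\alpha\|_1$. These approximations depend continuously on $\alpha$.

Let $\Psi:SU(2)\to\R^D$ list a basis of the real polynomial functions of degree at most $t$ with Haar mean zero. No nonzero combination of them is nonnegative, so $0$ is interior to the convex hull of the range of $\Psi$. Hence there are $u_1,\dots,u_r\in SU(2)$, a radius $\kappa>0$, and probability vectors $p(v)$, continuous on $|v|\le\kappa$, with $\sum_lp_l(v)\Psi(u_l)=v$.

Write $u_l=V_le^{\theta_l\mathsf J}V_l^{-1}$ with $V_l\in SU(2)$, and split $\R$ into consecutive intervals $I_l$ of probabilities $p_l(v)$. The step function $\prod_lV_l\exp(\theta_l\mathbf 1_{I_l}(x)\mathsf J)V_l^{-1}$ gives $\Psi$ the mean $v$. Replace $\mathbf 1_{I_l}$ by the convolution of $\mathbf 1_{I_l\cap[-T,T]}$ with the Fej\'er kernel of bandwidth $T$. The mean absolute error tends to zero as $T\to\infty$, uniformly over intervals. Then replace each exponential by the approximation above.

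For large $T$, and then large $n$, we obtain functions $U_v$ of the required form, continuous in $v$, with $|v-\E\Psi(U_v(x))|\le\kappa$. By Brouwer's theorem, $v\mapsto v-\E\Psi(U_v(x))$ has a fixed point. There $\E\Psi(U_v(x))=0$.
\end{proof}

\section{Proofs for the Generalization Results}\label{app:proofs}

Rescaling $\x$ preserves $\rho$-norms and the product $\gamma\sigma$, so we take $\sigma=1$.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Locality.} On an orthant the coordinates remain independent. So $\mathsf M$ is a sum of means of terms, and $\mathsf V-\nu^2$ is a sum of covariances of terms with intersecting supports. Each summand depends only on the thresholds of its own variables. Thus all tests of a far pair have value zero.

Moreover, tests of pairs inside $S_j$ depend only on the \emph{neighborhood} of $j$, meaning the terms within two steps of $j$ in the intersection graph of the supports. There are at most $n_1=(q\Delta)^2$ of them. Let $\bar w_j$ be their largest $\rho$-norm. Then $\sum_j\bar w_j^2\le n_1$.

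\emph{Uniformity.} The unit ball of the $\rho$-norm is compact in $L^2$, since weak-$*$ convergence of $\alpha/\rho$ gives bounded pointwise convergence of $g$. Let $\epsilon_1^2=\epsilon^2/(\Delta(n_1+1))$. Up to relabeling, a neighborhood has finitely many possible patterns of supports. For each pattern, the choices of terms with $\rho$-norms at most $1$ and $\|g_j\|\ge\epsilon_1$ form a compact set.

Test values are continuous on this set. So the subset on which the conclusion of Lemma~\ref{lem:exact} holds for $U=S_j$ and given $(L,\theta)$ is open. These subsets increase with $L$ and $1/\theta$, and by that lemma they cover the set. Therefore one pair $(L,\theta)$, depending only on $q,\Delta,\epsilon,\gamma$, works in all cases.

Put $\tau=\theta\epsilon_1^2/(2K)$, and suppose that all empirical test values are within $\tau$ of the true ones. Then no far pair is accepted. Consider $j$ with $\|g_j\|\ge\epsilon_1\bar w_j$ and $\bar w_j^2\ge\epsilon_1^2/K$, and apply the preceding paragraph to its neighborhood divided by $\bar w_j$. Since $\bar w_j\le1$, the tests used there have value above $\theta\bar w_j^2\ge2\tau$ for $f$. By induction on the round, the algorithm's graph contains the graphs $G_n$ of Lemma~\ref{lem:exact}. So $S_j\in\cS(G)$. Each nonempty $T$ lies in at most $\Delta$ supports, and therefore
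\[
\mathrm{miss}(G)^2\le\Delta\sum_{j:\,S_j\notin\cS(G)}\|g_j\|^2\le\Delta\sum_j\Big(\epsilon_1^2\bar w_j^2+\frac{\epsilon_1^2}K\Big)\le\epsilon^2.
\]

\emph{Samples and time.} The tests involve at most $(Cd)^{q+1+\ell}$ orthants, each of probability at least $1/C$. On each of them, $y$ minus its conditional mean is subgaussian with constant $C$, by \eqref{eq:diff}. Apply Bernstein's inequality to the number of samples in each orthant, and then to the mean and variance there. A union bound shows that $C\tau^{-2}\log d$ samples give the required accuracy.

The degrees of $G$ are at most $(q\Delta)^2$, so each $i$ lies in at most $C$ anchors. There are thus at most $Cd^{2+\ell}$ tests per round, each taking time linear in the number of samples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The degree bound gives $|\cS(G)|\le(2q\Delta)^{Cq}d$, and hence the bound on $N$. Let $f^\flat=\sum_{T\in\cS(G)}f_T$, so that $\|f-f^\flat\|\le\epsilon$. Since $\rho$ is a product density and characteristic functions are bounded by $1$, we have $\|\E[g_j\mid\x_V]\|_\rho\le w_j$ for $V\subset S_j$. Expanding the ANOVA components gives
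\[
f^\flat=\sum_{V\in\cS(G)}h_V(\x_V),\qquad\|h_V\|_\rho\le2^q\sum_{j:\,V\subset S_j}w_j,
\]
where the norm of the constant $h_\varnothing$ is its modulus. Thus $\sum_{V\ne\varnothing}\|h_V\|_\rho^2\le8^q\Delta$ and $\sum_V\|h_V\|_\rho\le R:=4^q\sqrt K$.

As in \cite{RR,HSSTTW}, give a weight $\w$ drawn on $V$ the coefficient $\alpha_V(\w)/(n\rho(\w))$, where $\alpha_V$ is the density of $h_V$. Give the zero weight the coefficient $h_\varnothing$. This defines $\bc^\star$ with $\|\bc^\star\|_1\le R$. Its expansion $f^\star$ is a sum of independent terms with total mean $f^\flat$, so $\E\|f^\star-f^\flat\|^2\le8^q\Delta/n$. By Markov's inequality, $\|f^\star-f\|\le2\epsilon$ with probability at least $1-\delta$.

Fix the weights, and let $f_\bc$ be the expansion with coefficients $\bc$. The quadratic function $m^{-1}\|\mathbf A\bc-\mathbf y\|_2^2$ has mean $\|f_\bc-f\|^2+\nu^2$. Apply Bernstein's inequality to each of its coefficients, using $|y|\le\sqrt K+|W|$. With probability at least $1-\delta$, its deviation from the mean on $\|\bc\|_1\le R$ is at most $CR^2\sqrt{\log(N/\delta)/m}\le\epsilon^2$. Then $\bc^\star$ is feasible, so $\|\bc^\sharp\|_1\le R$ and $\|f^\sharp-f\|^2\le6\epsilon^2$.
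\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Constants may depend on $\Gamma$.

\emph{Step 1: analyticity in the scale.} For $|\mathrm{Im}\,s|<\frac12$ we have $\|e^{is\langle\w,\z\rangle}\|\le e^{|\w|^2/4}$, whose $\rho$-mean is at most $2^{q/2}$. So the ANOVA components $f_T(s)$ of $\z\mapsto f(s\z)$ are $L^2$-valued holomorphic functions on this strip, with
\[
\|f_T(s)\|\le b_T:=2^{q/2}\sum_{j:\,T\subset S_j}w_j,\qquad\sum_{T\in\cC}b_T^2\le B^2:=4^q\Delta .
\]
Let $r_G(s)$ be the sum of $f_T(s)$ over the sets $T\in\cC$ that are disconnected in $G$. Then $\mathrm{miss}(G)\le\|r_G(\gamma)\|$, and the right side does not increase when edges are added.

\emph{Step 2: a large residual is visible at some scale.} Suppose that $\|r_G(\gamma)\|\ge\epsilon$. Apply Lemma~\ref{lem:small}, with $\kappa=\frac18$, to $\langle r_G(s),r_G(\gamma)\rangle/(B\|r_G(\gamma)\|)$. It gives $s_0\in[0,\frac14]$ with $\|r_G(s_0)\|\ge2^{1-D}B$, where $D=\lceil C\log(B/\epsilon)\rceil$.

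Expand $r_G(s)=\sum_ns^nP_n$. Each $P_n$ is a polynomial of degree at most $n$, with components on disconnected sets in $\cC$. Cauchy's estimate gives $\|P_n\|\le2^nB$. The terms with $n>D$ contribute at most $2^{-D}B$ at $s_0$, so $\|P_n\|\ge2^{-D-1}B$ for some $n\le D$.

Let $P(s)=\sum_{n\le D}s^nP_n$ and $0<h\le\frac14$. Apply Lemma~\ref{lem:uni} to the inner product of $P(ht)$ with that $P_n$, as a polynomial in $t$. It gives $s\in[0,h]$ with
\[
\|P(s)\|\ge B(h/C)^D,\qquad\|r_G(s)-P(s)\|\le2B(2h)^{D+1}\le hC_1^D\|P(s)\|.
\]
Take $h=c_1/(6n_0C_1^D)$. Lemma~\ref{lem:poly} and \eqref{eq:lip} now yield
\begin{equation}\label{eq:visible}
\sum_{e\notin G}t_e(r_G(s))\ge\tfrac12c_1\|P(s)\|^2\ge\theta_0,
\end{equation}
where $\theta_0<1$ and $M_0$ are moderate and do not depend on $f$, $G$ or $\gamma$.

\emph{Step 3: transfer to most scales.} Let $B_e=\sum_{T\in\cC_e}b_T^2$. Then $t_e(r_G(s))\le B_e$ for real $s$, and $\sum_eB_e\le\bar B:=n_0B^2$. For $1\le a,b<M_0$, the function
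\[
s\mapsto B_e^{-1}\,\E\big[r_G^e(s)\,\overline{r_G^e(\bar s)}\,\psi_a(z_i)\psi_b(z_k)\big]
\]
is holomorphic and bounded by $1$ on the strip. It depends on $G$ only through the edges inside the at most $2\Delta$ supports that meet $e$. So each $e$ has at most $n_2=2^{\Delta q^2}M_0^2$ such functions, over all graphs.

Put $\beta=\theta_0/(6\bar B)$, $\kappa=\delta\beta/(\bar Bn_2)$ and $\theta_1=\kappa^{C\log(1/\beta)}$. Call $e$ \emph{bad at $\gamma$} if one of its functions reaches modulus $\beta$ on $[0,\Gamma]$ but has modulus below $\theta_1$ at $\gamma$. By Lemma~\ref{lem:small}, each $e$ is bad on a set of measure at most $n_2\kappa$. By Markov's inequality, $\sum_{e\text{ bad}}B_e\le\beta$ outside a set $\mathcal E_f$ of measure at most $\delta$. This set does not depend on $G$.

Let $\gamma\notin\mathcal E_f$ and $\|r_G(\gamma)\|\ge\epsilon$. Remove from \eqref{eq:visible} the pairs with $t_e(r_G(s))<\beta B_e$, the bad pairs, and the pairs with $B_e<\beta/K$. They contribute at most $\beta\bar B+\beta+\beta n_0\le\theta_0/2$. The remaining pairs have $\sum B_e\ge\theta_0/2$, and each satisfies
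\begin{equation}\label{eq:live}
t_e(r_G(\gamma))\ge\theta_1B_e,\qquad B_e\ge\beta/K.
\end{equation}
Suppose that each round accepts all near pairs satisfying \eqref{eq:live}, and no far pair. While $\|r_G(\gamma)\|\ge\epsilon$, each round increases $\sum_{e\in G}B_e$ by at least $\theta_0/2$. So $\mathrm{miss}(G)\le\epsilon$ after $J=\lceil2\bar B/\theta_0\rceil+1$ rounds.

\emph{Step 4: estimation.} We verify this supposition. Put $\tau=\theta_1\beta/(8K)$ and $\zeta=\theta_2/\sqrt K$, with $M\ge M_0$ and $\theta_2$ chosen below. Since $|y|\le\sqrt K+|W|$, a first batch of size $CK\zeta^{-2}q\log(dM/\delta)$ estimates all coefficients with support of size at most $q$ within $\zeta$, with probability at least $1-\delta/2$. After thresholding, zero coefficients are estimated as zero, and all errors are at most $2\zeta$.

So $u=f-\hat f$ has components only in $\cC\cup\{\varnothing\}$. The function $g_j$ is $w_j\sqrt q$-Lipschitz, and $E_M$ commutes with the ANOVA projections. By Lemma~\ref{lem:uni},
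\[
\|u^e-r_G^e(\gamma)\|\le CqM^{-1/8}\sqrt{B_e}+2\zeta M^{q/2}\sqrt{2^{q+1}\Delta+1}.
\]
Choose moderate $M$, and then moderate $\theta_2$, so that this is at most $\theta_1\sqrt{B_e}/8$ whenever $B_e\ge\beta/K$, and so that $8\zeta^2\le\tau$. The noise does not change the expected statistics. By \eqref{eq:local}, a pair satisfying \eqref{eq:live} has a statistic whose mean has modulus at least $\theta_1B_e/2\ge4\tau$. For a far pair, \eqref{eq:pairs} leaves only $\{T,T'\}=\{\{i\},\{k\}\}$. Each of its statistics thus has mean at most $2(2\zeta)^2\le\tau$ in modulus.

Finally, each variable occurs in at most $\Delta M^q$ nonzero terms of $\hat f$, and $\sum_{\alpha\ne0}|\hat c_\alpha|^2\le2B^2+8\zeta^2KM^q$. As in \eqref{eq:diff}, and since $|\E u|\le2\zeta$, the variable $y-\hat f$ is subgaussian with a moderate constant. By Bernstein's inequality, fresh batches whose size is a moderate multiple of $K^2\log d$ estimate all statistics in all rounds within $\tau$, with probability at least $1-\delta/2$. This proves the supposition. A round costs a moderate multiple of $d^2$ operations per sample, and Lemma~\ref{lem:fit} completes the proof.
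\end{proof}

\section{Proofs for the Lower Bounds}

\begin{lemma}[\textbf{Moment Matching Hides the Supports}]\label{lem:sq}
Let $\nu=1$ and $t\ge1$. Let $g:\R^q\to[-\frac12,\frac12]$ have mean zero and $\|g\|>0$, and suppose that its first $t$ moments are unchanged by conditioning on any $q-1$ variables. Let $q^2\le n\le d^{1/3}/q$. For a list $\pi$ of $n$ disjoint $q$-tuples $S_j$, put $f_\pi=n^{-1/2}\sum_jg(\x_{S_j})$. If an algorithm with tolerance $\tau\ge(q^2/n)^{(t+1)/2}$ attains error $\|g\|/2$ with probability at least $\frac12$ for every $\pi$, then it makes $Q\ge\tau^2d^{q/3}/16$ queries.
\end{lemma}
\begin{proof}
Let $P_\pi$ be the law of $(\x,y)$, and let $P_0$ be the product of its two marginals, which does not depend on $\pi$. Let $L_\pi=dP_\pi/dP_0$, and let $V_\pi$ be the set of variables in $\pi$. Write $\chi_\pi(T)$ for the $\chi^2$-divergence of the law of $(\x_T,y)$ from the product of its marginals. With $T=V_\pi\cap V_{\pi'}$, integrating out the other variables gives
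\[
|\E_0[(L_\pi-1)(L_{\pi'}-1)]|\le\sqrt{\chi_\pi(T)\chi_{\pi'}(T)}.
\]

Let $X$ be the sum of the terms of $f_\pi$ that meet $T$. The other terms are independent of $(\x_T,X,W)$, so replacing $y$ by $X+W$ can only increase the divergence. Relative to the standard normal law, $X+W$ has density $k(y)=\E e^{yX-X^2/2}$, and $k\ge e^{-1/8}$ by Jensen's inequality. Its conditional density is
\[
\E[e^{yX-X^2/2}\mid\x_T]=\sum_{l\ge0}\E[X^l\mid\x_T]\,\frac{\mathrm{He}_l(y)}{l!},
\]
where $\mathrm{He}_l$ are the Hermite polynomials.

If $|T|<q$, then $|X|\le q/(2\sqrt n)$. The terms of $X$ are conditionally independent, so its first $t$ conditional moments are constant. Hence
\[
\chi_\pi(T)\le e^{1/8}\sum_{l>t}\frac4{l!}\Big(\frac{q^2}{4n}\Big)^l\le\frac12\Big(\frac{q^2}n\Big)^{t+1}\le\frac{\tau^2}2 .
\]
For any $T$, we have $1+\chi_\pi(T)\le1+\chi_\pi([d])\le e^{1/8}\E e^{f_\pi^2}\le e^{1/8}\sqrt2<2$, since $f_\pi$ is subgaussian with variance proxy $\frac14$.

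Draw $\pi$ uniformly. For fixed $\pi'$, the probability that $|V_\pi\cap V_{\pi'}|\ge q$ is at most $(n^2q^2/d)^q\le d^{-q/3}$. Fix a query, and let $A$ be the event that its mean under $P_\pi$ exceeds its mean under $P_0$ by more than $\tau$. If $\Pr(A)>0$, Cauchy--Schwarz gives
\[
\tau^2\le\big\|\E[L_\pi-1\mid A]\big\|_{L^2(P_0)}^2\le\frac{\tau^2}2+\frac{d^{-q/3}}{\Pr(A)} .
\]
The same holds for the opposite sign. So the mean under $P_0$ is a valid answer except with probability $4d^{-q/3}/\tau^2$.

Fix the algorithm's randomness and answer all queries by $P_0$. The queries and the output then do not depend on $\pi$. If $|V_\pi\cap V_{\pi'}|<q$, the functions $f_\pi$ and $f_{\pi'}$ are orthogonal and of norm $\|g\|$, so the output cannot be within $\|g\|/2$ of both. It is therefore accurate with probability at most $d^{-q/3}\le\frac14$. We conclude that $\frac12\le\frac14+4Qd^{-q/3}/\tau^2$.
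\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, let $h(x)=\int\mathrm{sign}(\omega)\sin(\omega x)\rho(\omega)d\omega$. This function is odd and nonzero, with $\|h\|_\rho=1$. Apply Lemma~\ref{lem:sq} to $g=\frac12\prod_{i\le q}h(x_i)$, with $t=1$ and $n=K$. If $\tau\ge q^2/K$, then $\tau\ge8d^{-1/3}$ and $Q\ge d^{(q-2)/3}$.

For the second part, take $U$ from Lemma~\ref{lem:design} with $t=p$, and let
\[
g(x_1,\dots,x_p)=\kappa\,\mathrm{Re}\,\big(U(x_1)U(x_2)\cdots U(x_p)\big)_{11},\qquad0<\kappa\le\tfrac12.
\]
Given all variables but one, $g^l$ is a polynomial of degree $l$ in the remaining factor. For $l\le p$ its conditional mean is the Haar mean, which by invariance does not depend on the given variables. In particular, $\E g=0$ and $\E g^2=\kappa^2/4$.

Writing $U=I+(U-I)$ expresses $g-\kappa$ as a sum of terms of finite $\rho$-norm, one for each nonempty subset of $[p]$. Their overlap is $2^{p-1}\le\Delta$. Choose $\kappa$ so that their squared $\rho$-norms sum to at most $1$, and let $n=\lfloor d^{1/3}/p\rfloor\ge p^2$. Then $f_\pi-\kappa\sqrt n\in\cA(q,\Delta,K)$, and this known shift can be absorbed into the queries.

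By Lemma~\ref{lem:sq} with $p$ in place of $q$, either $\tau^{-2}>(n/p^2)^{p+1}$ or $Q/\tau^2\ge d^{p/3}/16$. Both imply $Q/\tau^2\ge c\,d^{p/3}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
\bibitem{AZ} M. Aigner, G. M. Ziegler. \emph{Proofs from THE BOOK}, chapter ``A theorem of P\'olya on polynomials''. Springer.
\bibitem{APVZ} A. Andoni, R. Panigrahy, G. Valiant, L. Zhang. Learning sparse polynomial functions. SODA, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CMM} E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
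\bibitem{DPW} R. DeVore, G. Petrova, P. Wojtaszczyk. Approximation of functions of few variables in high dimensions. \emph{Constr. Approx.} 33, 2011.
\bibitem{DKS} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem{FKLL} Y. Fan, Y. Kong, D. Li, J. Lv. Interaction pursuit with feature screening and selection. Preprint, 2016.
\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{HSSTTW} A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran, R. Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191.
\bibitem{JMS} N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
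\bibitem{KST} A. T. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{LH} M. Lim, T. Hastie. Learning interactions via hierarchical group-lasso regularization. \emph{J. Comput. Graph. Statist.} 24, 2015.
\bibitem{MOS} E. Mossel, R. O'Donnell, R. Servedio. Learning functions of $k$ relevant variables. \emph{J. Comput. System Sci.} 69, 2004.
\bibitem{PW} D. Potts, L. Weidensager. ANOVA-boosting for random Fourier features. Preprint, 2024.
\bibitem{RR} A. Rahimi, B. Recht. Uniform approximation of functions with random bases. Allerton, 2008.
\bibitem{RB} R. Roth, G. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). \emph{SIAM J. Comput.} 20, 1991.
\bibitem{HARFE} E. Saha, H. Schaeffer, G. Tran. HARFE: hard-ridge random feature expansion. \emph{Sampl. Theory Signal Process. Data Anal.} 21, 2023.
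\bibitem{TT} T. Tao, C. Thiele. Nonlinear Fourier analysis. IAS/Park City lecture notes, 2012.
\bibitem{SHRIMP} Y. Xie, R. Shi, H. Schaeffer, R. Ward. SHRIMP: sparser random feature models via iterative magnitude pruning. MSML, 2022.
\bibitem{ZDDF} L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.
\end{thebibliography}
\end{document}
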